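\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\vec{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Packing and Covering in Less Than $N\log N$ Time\\
via Implicit Diameter Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diameter reduction of Wang, Rao and Mahoney~\cite{WRM} brings accelerated
coordinate descent to covering linear programs by replacing each column with
logarithmically many truncated copies. On a matrix with $N$ non-zeros, their
solver takes time $O(N\log^2(N/\eps)\log(1/\eps)/\eps)$. We ask whether the
copies have to be paid for, and whether the number of passes over the matrix has
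to grow like $\log N$ at all. We show that every column-wise diameter reduction
enlarges some programs by a factor $\Omega(\log N/\log\log N)$, but that a solver
can avoid this cost. If every column has at most $k$ non-zeros, we find
$(1\pm\eps)$-approximate covering and packing solutions in expected time
$O(N\log(2k)/\eps)$. If every row has at most $k$ non-zeros, the time is
$O(N\log(k/\eps)/\eps)$. Using the reduction in dual form, we also solve
\emph{every} packing and covering program in expected time
$O(N\log\log N/\eps^2)$. All bounds hold for arbitrary coefficients. To our
knowledge, the last is the first $o(N\log N)$ bound for constant $\eps$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}_{\ge0}$ have $N$ non-zeros and no zero row or column.
With costs and demands scaled to one, the covering linear program (LP) of $A$ is
\begin{equation}\label{eq:cov}
\min_{x\ge0}\{\one^Tx: Ax\ge\one\},
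\end{equation}
and its dual is the packing LP
\begin{equation}\label{eq:pack}
\max_{y\ge0}\{\one^Ty: A^Ty\le\one\}.
\end{equation}
Their common value is $\opt$. We call $(x,y)$ an \emph{$\eps$-pair} if both
vectors are feasible and $\one^Tx\le(1+\eps)\one^Ty$. Each member of such a pair
certifies that the other is nearly optimal. Throughout, $0<\eps\le1/10$.

Nearly linear time solvers whose bounds do not depend on the coefficients go back
to Luby and Nisan~\cite{LN}, and they form two families. The first is based on
multiplicative weights. It includes the $O(N\log N/\eps^2)$ algorithm of
Young~\cite{Young} and the $O(N+(m+n)\log N/\eps^2)$ algorithm of Koufogiannakis
and Young~\cite{KY}. The second is based on smooth optimization. Allen-Zhu and
Orecchia~\cite{AO} solve packing LPs in time $O(N\log(N/\eps)\log(1/\eps)/\eps)$,
and Wang, Rao and Mahoney~\cite{WRM} extend this to covering LPs at the cost of
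another factor $\log(N/\eps)$. Recently, Diakonikolas and Kornowski~\cite{DK}
gave a deterministic parallel solver that uses $O(\log n\log(mn/\eps)/\eps)$
matrix-vector products. For constant $\eps$, none of these bounds is below
$N\log N$ in the worst case.

Better bounds are known in special cases. Duan and Pettie~\cite{DP} approximate
maximum weight matching in time $O(N\log(1/\eps)/\eps)$, and Zheng and
Henzinger~\cite{ZH} obtain $O(N/\eps)$ in bipartite graphs. The distributed
algorithms of~\cite{KMW,LOW} replace $N$ by local parameters, but their bounds
depend on the magnitudes of the coefficients and are at least quadratic in
$1/\eps$.

We compute an $\eps$-pair within the following expected running times.\footnote{We
use exact arithmetic, with unit cost for $\exp$, $\ln$, rounding down and drawing
a random number. Lemma~\ref{lem:ratio} hashes the exponents of the entries, which
we assume fit in a machine word, as they do for floating-point input.}
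\begin{center}
\begin{tabular}{lll}
at most $k$ non-zeros per column & $O(N\log(2k)/\eps)$ & Theorem~\ref{thm:acc}\\
at most $k$ non-zeros per row & $O(N\log(k/\eps)/\eps)$ & Theorem~\ref{thm:acc}\\
$k$-degenerate matrices & $O(N\log(k/\eps)/\eps^2)$ & Theorem~\ref{thm:gen}\\
all matrices & $O(N\log\log N/\eps^2)$ & Theorem~\ref{thm:gen}
\end{tabular}
\end{center}
A matrix is \emph{$k$-degenerate} if each of its submatrices has a row or a column
with at most $k$ non-zeros. The first line applies to every LP with $k=m$. It then
improves on~\cite{WRM} by a factor $\log(N/\eps)\log(1/\eps)$ and on~\cite{AO} by
a factor $\log(1/\eps)$, and it closes the remaining gap between covering and
packing. For constant $k$, the second line extends the Duan--Pettie running time
to all packing LPs in which each variable appears in at most $k$ constraints,
such as fractional hypergraph matching and generalized assignment. Two ideas lie
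behind these results.
\begin{itemize}
\item
Our starting point is that the diameter obtained in~\cite{WRM} contains no
logarithm. The logarithm appears in the number of copies, and we prove that it
essentially has to appear there. However, the copies of one column interact
weakly. As a block, they are as smooth as a single coordinate, up to a constant,
and they can all be updated in one scan of the original column.
\item
Diameter reduction also has a dual form: a vector that nearly satisfies every
truncated packing constraint can be trimmed to a feasible one at little loss.
This lets an algorithm keep one number per column and use the truncations only in
its analysis. With it, we can treat some entries of $A$ from the packing side and
others from the covering side, in a single loop.
\end{itemize}
We do not know whether the factor $\log\log N$ can be removed, or whether it can
be combined with the rate $1/\eps$.

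Section~\ref{sec:high} explains where the logarithms come from.
Section~\ref{sec:diam} develops the forms of diameter reduction that we need.
Section~\ref{sec:acc} gives the accelerated solver, and Section~\ref{sec:gen} the
solver for general matrices. Two proofs are deferred to Appendix~\ref{app}.

\section{High-level Description of the Obstacles}\label{sec:high}

The running time of~\cite{WRM} has three logarithmic factors. The first counts the
copies of a column. Visiting a random copy divides the progress by their number,
while a generic bound for moving all of them together multiplies the smoothness
constant by their number. Lemma~\ref{lem:block} replaces that number by a
geometric series.

The second factor comes from smoothing. An exponential penalty charges something
for every row, so it must be steep enough for $m$ such charges to be negligible.
We shift the exponential so that a row with enough slack pays nothing, as in the
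online algorithms of Buchbinder and Naor~\cite{BN}. The curvature of the shifted
penalty is no longer bounded by its slope. A column with $k$ non-zeros can absorb
an excess of order $1/k$ from each of its rows, so $\log m$ becomes $\log k$.

The third factor, $\log(1/\eps)$, is the time needed to forget the starting point.
We start at zero and let the demands grow linearly with time. After rescaling,
this amounts to decreasing the smoothing parameter during the run, as
in~\cite{ATFC}.

These ideas need sparse columns or, by symmetry, sparse rows. One dense row and
one dense column defeat both versions, and the algorithm of~\cite{KY} helps only
if the average degree is large. For general matrices we therefore assign each
entry to a row or column that receives few entries, except for a core with few
rows and columns. The difficulty is that the three parts share their variables.
We let the covering side impose \emph{caps} on the packing variables, and let the
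packing side hand back the demand that it cannot serve within those caps.

\section{Diameter Reduction Without the Blow-up}\label{sec:diam}

We index rows by $j$ and columns by $i$. Buying an amount $\tau$ of column $i$
gives row $j$ the useful coverage $\min\{\tau A_{ji},1\}$.

We first restate the reduction of~\cite{WRM}, skipping the scales at which a
column has no entry. Let $\theta_{i,1}=\|A_{:i}\|_\infty$. Let $\theta_{i,l+1}$ be
the largest non-zero entry of column $i$ that is at most $\theta_{i,l}/2$, as long
as there is one. The copies of column $i$ are
\[
\bar A_{j,(i,l)}=\min\{A_{ji},\theta_{i,l}\}.
\]
A column has at most as many copies as it has non-zeros.

\begin{lemma}[cf.~\cite{WRM}]\label{lem:lift}
For every $i$ and $\tau\ge0$ there are $u_l\in[0,2/\theta_{i,l}]$, at most two of
them non-zero, with $\sum_lu_l\le\tau$ and
$\sum_l\bar A_{j,(i,l)}u_l\ge\min\{\tau A_{ji},1\}$ for all $j$.
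\end{lemma}
\begin{proof}
If $\tau\le2/\theta_{i,1}$, take $u_1=\tau$. Otherwise let $l$ be the last index
with $2/\theta_{i,l}<\tau$. Put $u_l=2/\theta_{i,l}$, and put $u_{l+1}=\tau-u_l$
if that copy exists. A row with $A_{ji}>\theta_{i,l}/2$ receives at least $1$ from
copy $l$. Any other non-zero entry is at most $\theta_{i,l+1}$, so it is truncated
in neither copy and its row receives $\tau A_{ji}$.
\end{proof}

Writing such a reduction down is inherently expensive. A \emph{column-wise
reduction of diameter $D\ge1$} replaces each column $a$ by finitely many non-zero
columns $b$ with $0\le b\le a$, each with unit cost and with the bound
$x_b\le D/\|b\|_\infty$. The rule may depend only on the sorted list of non-zero
values of $a$. The construction of~\cite{WRM} is of this kind, with $D=2$.

\begin{proposition}\label{prop:lower}
Let $k\ge2$ and $\lambda=\lceil13Dk^2\rceil$. Suppose that a column-wise reduction
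of diameter $D$ increases the optimum by a factor of at most $5/4$ on every LP
with at most $2k\lambda^k$ non-zeros. Then it replaces a column with non-zero
values $1,\lambda,\dots,\lambda^{k-1}$ by columns with at least $\binom k2$
non-zeros in total.
\end{proposition}

The proof is in Appendix~\ref{app}. For constant $D$, it gives a blow-up of
$\Omega(\log N/\log\log N)$ on some LPs with $N$ non-zeros. The next lemma is what
allows us to avoid this cost. It bounds the effect on one row of moving all copies
at once, independently of their number.

\begin{lemma}\label{lem:block}
Let $0<\theta_{l+1}\le\theta_l/2$ and $|\delta_l|\le1/\theta_l$ for all $l$. For
$c\ge0$, let $v=\sum_l\min\{c,\theta_l\}|\delta_l|$. Then
$v^2e^{v/100}\le30\,c\sum_l\theta_l\delta_l^2$.
\end{lemma}
\begin{proof}
Write $U=c\sum_l\theta_l\delta_l^2$. The sum
$\sum_l\min\{c,\theta_l\}^2/\theta_l$ splits into two geometrically decaying
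series and is at most $4c$. By Cauchy--Schwarz, $v^2\le4U$. This settles the case
$v\le4$.

If $v>4$, then $U>4$; put $t=\lceil\log_2U\rceil$. The terms with $\theta_l\ge c$
contribute at most $2$ to $v$ in total. The next $t$ terms contribute at most $1$
each. The remaining $\theta_l$ sum to at most $2^{1-t}c$, so by Cauchy--Schwarz
their terms contribute at most $\sqrt{2^{1-t}U}\le\sqrt2$. Hence
$v\le\log_2U+3+\sqrt2$, and $2^v\le22U$. The function $v^2e^{v/100}2^{-v}$
decreases for $v\ge4$, so it is at most $e^{0.04}$ there. The claim follows.
\end{proof}

We now turn to the dual form of the reduction. For $y\ge0$, define
\[
\rho_i(y)=\max_{\tau\ge0}\Big\{\sum_jy_j\min\{\tau A_{ji},1\}-\tau\Big\}.
\]

\begin{lemma}[Trimming]\label{lem:trim}
Given $y\ge0$, we can find in time $O(N)$ a feasible solution $y'$
of~\eqref{eq:pack} with $\one^Ty'\ge\one^Ty-\sum_i\rho_i(y)$.
\end{lemma}
\begin{proof}
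Suppose that $(A^Ty)_i>1$. Let $a$ be the smallest entry of column $i$ with
$\sum_{j:A_{ji}\le a}A_{ji}y_j>1$; weighted selection finds it in linear time. Set
$y_j$ to zero where $A_{ji}>a$. Then lower the $y_j$ with $A_{ji}=a$ until
constraint $i$ is tight. The mass removed is
\[
\sum_{j:A_{ji}>a}y_j+\frac1a\Big(\sum_{j:A_{ji}\le a}A_{ji}y_j-1\Big),
\]
which is at most $\rho_i(y)$, as the choice $\tau=1/a$ shows. Do this separately
for each violated column, always starting from $y$, and let $y'$ be the
coordinate-wise minimum of the results.
\end{proof}

As in~\cite{WRM}, let $r_i$ be the ratio of the largest to the smallest non-zero
entry of column $i$, and let $r=\max_ir_i$. When the rows are sparse, a coarse
reduction of constant blow-up makes $r$ independent of $N$. It keeps each entry
only at nearby scales, in the spirit of~\cite{DP}. The proof is in
Appendix~\ref{app}.

\begin{lemma}\label{lem:ratio}
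Suppose that every row of $A$ has at most $k$ non-zeros. In expected time $O(N)$
we can build a matrix $A'$ with $3N$ non-zeros, at most $3k$ per row, and with
$r\le(k/\eps)^2$. Any $\eps$-pair for $A'$ yields an $O(\eps)$-pair for $A$ in
time $O(N)$.
\end{lemma}

\section{An Accelerated Solver for Sparse Packing and Covering LPs}\label{sec:acc}

We use one algorithm in two modes. Like the solvers of~\cite{AO,WRM}, it couples a
mirror step with a gradient step. Section~\ref{sec:smooth} sets up the objective
and Section~\ref{sec:alg} states the algorithm. Sections~\ref{sec:mirror}
to~\ref{sec:couple} analyze the two steps and their coupling, and
Section~\ref{sec:recover} extracts the solutions.

\subsection{Preliminaries and a Shifted Smoothing}\label{sec:smooth}

Each mode has a sign $\sigma$ and a matrix $M$ whose columns are grouped into
$\nu$ blocks.
\begin{itemize}
\item \emph{Covering mode}, when the columns of $A$ have at most $k$ non-zeros:
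$\sigma=1$ and $M=\bar A$. A block consists of all copies of one column of $A$.
\item \emph{Packing mode}, when the rows of $A$ have at most $k$ non-zeros:
$\sigma=-1$ and $M=A^T$. Each column of $M$ is a block.
\end{itemize}
Until Section~\ref{sec:recover}, $j$ indexes the rows of $M$, $a$ its columns and
$i$ its blocks. Put $w_j=1/\|M_{j:}\|_\infty$ and $\theta_a=\|M_{:a}\|_\infty$. We
use the inner product $\langle u,z\rangle=\sum_a\theta_au_az_a$, whose norm
$\|\cdot\|$ is the $A$-norm of~\cite{AO,WRM}. Let
$\Delta=\{z:0\le z_a\le2/\theta_a\}$, and let $\Delta_2$ consist of the points of
$\Delta$ with at most two non-zeros per block. Note that $\|u\|^2\le2\cdot\one^Tu$
on $\Delta$.

Let $\varphi(s)=(e^s-1-s)/k$ for $s\ge0$, and $\varphi(s)=0$ for $s<0$. The
objective is
\[
F(\xi,t)=\sigma\one^T\xi+\sum_jw_j\varphi(s_j),\qquad s=\sigma(t\one-M\xi).
\]
It is jointly convex, and $F(0,0)=0$. With $p_j=w_j\varphi'(s_j)$ and $G=M^Tp$,
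its derivatives are
\[
g:=\nabla_\xi F=\sigma(\one-G),\qquad \partial_tF=\sigma\one^Tp.
\]

\begin{lemma}\label{lem:smooth}
The following hold.
\begin{enumerate}
\item $\varphi(s)\ge c\,(s-\ln(1+kc))$ for all $s$ and all $c>0$.
\item $F(\xi+b,t)\le F(\xi,t)+g^Tb+\frac12\sum_j(p_j+w_j/k)(Mb)_j^2e^{|(Mb)_j|}$
for all $b$.
\item $\sum_j(p_j+w_j/k)M_{ja}\le G_a+1$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because $\varphi\ge0$, and $\varphi'\ge c$ beyond $\ln(1+kc)$. For
part 2, $\varphi'(s)+1/k=e^{\max\{s,0\}}/k$, so
$\varphi''(s+\eta)\le e^{|\eta|}(\varphi'(s)+1/k)$ for almost all $\eta$; integrate
twice. For part 3, column $a$ has at most $k$ non-zeros, and $w_jM_{ja}\le1$.
\end{proof}

\subsection{An Accelerated Block Coordinate Descent Algorithm}\label{sec:alg}

Call a coordinate $a$ \emph{large} if $g_a<-1$. This happens only in covering
mode, where it means $G_a>2$. Given $z\in\Delta$ and $g$, define the mirror
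direction $\delta$ by
\[
\delta_a=\begin{cases}
0&\text{if $a$ is large},\\
\operatorname{clip}_{[0,2/\theta_a]}(z_a-g_a/\theta_a)-z_a&\text{otherwise}.
\end{cases}
\]
In a block with large coordinates, the large coordinate with the smallest
$\theta_a$ is its \emph{leader}. The gradient direction $d$ has $d_a=1/\theta_a$
at every leader, and $d_a=\delta_a$ elsewhere. We write $\delta^{(i)}$ and
$d^{(i)}$ for these vectors with all entries outside block $i$ set to zero.

\begin{algorithm}[h]
\caption{Accelerated block coordinate descent, in either mode}\label{alg:acc}
\textbf{Input}: $M$ (implicitly), $\sigma$, an integer $T$.\quad
\textbf{Output}: $\xi,P$.
\begin{algorithmic}[1]
\State $\gamma\gets1/100$,\quad $h\gets\gamma/(36\nu)$,\quad $\xi,z,P\gets0$
\For{$t=h,2h,\dots,T$}
\State $\xi\gets\xi+hz$
\State Let $p$ and $g$ be taken at $(\xi,t)$, and set $P\gets P+hp$.
\State Pick a block $i$ uniformly at random, and compute $\delta^{(i)}$ and $d^{(i)}$.
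\State $z\gets z+\delta^{(i)}$ \Comment{mirror step}
\State $\xi\gets\xi+\frac\gamma2d^{(i)}$ \Comment{gradient step}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
An $\eps$-pair can be computed in expected time
\begin{enumerate}
\item $O(N\log(2k)/\eps)$, if every column of $A$ has at most $k$ non-zeros;
\item $O(N\log(2k\min\{r,1/\eps\})/\eps)$, if every row of $A$ has at most $k$
non-zeros.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem. After every iteration we have
$z\in\Delta$ and, since $d\ge\delta$, also $\xi\ge\frac\gamma2z\ge0$.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:acc} can be implemented in expected time $O(NT+N\log(2k))$.
\end{lemma}
\begin{proof}
There are $O(\nu T)$ iterations. We implement each in time proportional to the
number of rows that the chosen block touches, which has expectation $N/\nu$.

As in~\cite{LS,AO}, we store the iterates implicitly: we keep $z$, $\xi-tz$ and
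their images under $M$. Then line 3 only advances $t$, and any $p_j$ is available
in constant time. Between two iterations that touch row $j$, the values of $s_j$
form an arithmetic progression. The contribution of these iterations to $P_j$ is
therefore given by a geometric sum over the range where $s_j>0$. We add it in
constant time when the row is next touched, or at the end.

In covering mode we sort each column of $A$ once. For $b$ supported on block $i$,
\begin{align*}
G_{(i,l)}&=\sum_{j:A_{ji}\le\theta_{i,l}}A_{ji}p_j
 +\theta_{i,l}\sum_{j:A_{ji}>\theta_{i,l}}p_j,\\
(Mb)_j&=A_{ji}\sum_{l:\theta_{i,l}\ge A_{ji}}b_{(i,l)}
 +\sum_{l:\theta_{i,l}<A_{ji}}\theta_{i,l}b_{(i,l)}.
\end{align*}
Prefix sums give all these values in time linear in the number of non-zeros of
$A_{:i}$. The matrix $\bar A$ is never formed.
\end{proof}

\subsection{Mirror Descent Step}\label{sec:mirror}

Let $\Gamma=-g^Td$. This quantity will pay both for the regret of the mirror step
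and for ignoring the large coordinates.

\begin{lemma}\label{lem:mirror}
We have $\theta_a\delta_a^2\le-g_a\delta_a$ for every $a$, and hence
$\|\delta\|^2\le\Gamma$. Moreover, for all $u\in\Delta_2$,
\[
g^T(z-u)\le8\Gamma+\langle\delta,u-z\rangle .
\]
\end{lemma}
\begin{proof}
If $a$ is not large, the optimality condition of the projection gives
$(g_a+\theta_a\delta_a)(u_a-z_a-\delta_a)\ge0$ for all $u_a\in[0,2/\theta_a]$. The
choice $u_a=z_a$ proves the first claim. In general we get
\[
g_a(z_a-u_a)\le-g_a\delta_a+\theta_a\delta_a(u_a-z_a).
\]
Now let $a$ be a large coordinate of block $i$, and let $a^*$ be the leader. The
quantity $G_a/\theta_a=\sum_jp_j\min\{A_{ji}/\theta_a,1\}$ is non-increasing in
$\theta_a$, and $G_{a^*}>2$. So
\[
g_a(z_a-u_a)\le G_au_a\le\frac{2G_{a^*}}{\theta_{a^*}}
\le\frac{4(G_{a^*}-1)}{\theta_{a^*}}=-4g_{a^*}d_{a^*}.
\]
The left side is positive only if $u_a>0$, which happens at most twice per block.
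Summing over all coordinates proves the lemma.
\end{proof}

\subsection{Gradient Descent Step}\label{sec:grad}

\begin{lemma}\label{lem:grad}
For every block $i$, we have
$F(\xi+\frac\gamma2d^{(i)},t)\le F(\xi,t)+\frac\gamma4g^Td^{(i)}$.
\end{lemma}
\begin{proof}
Split $d^{(i)}$ into $\delta^{(i)}$ and the step on the leader, which is zero if
there is no leader. By convexity, it suffices to show
$F(\xi+\gamma b,t)\le F(\xi,t)+\frac\gamma2g^Tb$ for each of these two vectors $b$.
By part 2 of Lemma~\ref{lem:smooth}, this follows from
\[
Q(b):=\sum_j(p_j+w_j/k)(Mb)_j^2e^{\gamma|(Mb)_j|}\le-100\,g^Tb .
\]

Suppose first that $b$ is the step on a leader, or that we are in packing mode.
Then $b$ is supported on one coordinate $a$, with $g_ab_a\le0$ and
$\theta_a|b_a|\le\min\{2,|g_a|\}$. Since $G_a+1\le2+|g_a|$, part 3 of
Lemma~\ref{lem:smooth} gives
\[
Q(b)\le e^{2\gamma}(2+|g_a|)\theta_ab_a^2\le4e^{2\gamma}|g_ab_a|\le-100\,g^Tb .
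\]

It remains to treat $b=\delta^{(i)}\ne0$ in covering mode. Let $a_0$ have the
largest $\theta_a$ among the coordinates of the block that are not large. Each
such coordinate $a$ satisfies $\theta_a|b_a|\le|g_a|\le1$ and
$M_{ja}=\min\{M_{ja_0},\theta_a\}$. Apply Lemma~\ref{lem:block} to each row with
$c=M_{ja_0}$. Together with part 3 of Lemma~\ref{lem:smooth} and
Lemma~\ref{lem:mirror}, this gives
\[
Q(b)\le30(G_{a_0}+1)\|b\|^2\le90\|b\|^2\le-90\,g^Tb.\qedhere
\]
\end{proof}

\subsection{Coupling the Two Steps}\label{sec:couple}

To obtain a solution of the dual LP as well, we must compare with a point chosen
after the run. We do so with a martingale correction of the kind used
in~\cite{NJLS,AFC}.

\begin{lemma}\label{lem:couple}
Let $u\in\Delta_2$ be random, possibly depending on the whole run. The output of
Algorithm~\ref{alg:acc} satisfies
\[
\E F(\xi,T)\le\E\big[\sigma(T\,\one^Tu+\one^TP-P^TMu)+\one^Tu\big].
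\]
\end{lemma}
\begin{proof}
A subscript $t$ denotes a value just before line 6 of iteration $t$, and $z$
denotes the final iterate. By convexity, advancing the time and executing line 3
increases $F$ by at most $h(\sigma\one^Tp_t+g_t^Tz_t)$. By Lemma~\ref{lem:grad},
line 7 decreases $F$ by at least $\gamma\Gamma_t/(4\nu)=9h\Gamma_t$ in conditional
expectation. Summing, and applying Lemma~\ref{lem:mirror} to each outcome,
\begin{equation}\label{eq:sum}
\E F(\xi,T)\le h\,\E\sum_t(\sigma\one^Tp_t+g_t^Tu)
+h\,\E\sum_t\big(\langle\delta_t,u-z_t\rangle-\Gamma_t\big).
\end{equation}
The first term equals $\E[\sigma(T\,\one^Tu+\one^TP-P^TMu)]$.

For the second, let $W=\sum_t(\delta_t/\nu-\delta_t^{(i_t)})$, so that
$\sum_t\delta_t=\nu(z+W)$, and let $V=\E\sum_t\|\delta_t\|^2$. The summands of $W$
are martingale differences, so $\nu\,\E\|W\|^2\le V$. Expanding the change of
$\|z_t\|^2$ in each iteration gives
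$\nu\,\E\|z\|^2=2\,\E\sum_t\langle\delta_t,z_t\rangle+V$. Using
$\langle z+W,u\rangle\le\frac12\|z\|^2+\frac12\|W\|^2+\|u\|^2$, we obtain
\[
\E\sum_t\langle\delta_t,u-z_t\rangle
=\nu\,\E\langle z+W,u\rangle-\frac\nu2\E\|z\|^2+\frac V2
\le\nu\,\E\|u\|^2+V .
\]
Since $V\le\E\sum_t\Gamma_t$, the second term of~\eqref{eq:sum} is at most
$h\nu\,\E\|u\|^2\le\E\,\one^Tu$.
\end{proof}

\subsection{Recovering Feasible Solutions}\label{sec:recover}

We return to indexing the rows of $A$ by $j$ and its columns by $i$. Any row $j$
can be given one more unit of coverage at cost $1/\|A_{j:}\|_\infty$, by buying
the column that holds its largest entry. We call this \emph{topping up}.

\paragraph{Covering mode.}
Let $\Lambda=\ln(1+k)$. Sum $\xi$ over the copies of each column. Row $j$ then has
coverage at least $T-s_j$. Topping it up to $T-\Lambda$ costs at most
$w_j\varphi(s_j)$, by part 1 of Lemma~\ref{lem:smooth}. After scaling, we have a
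feasible $x$ with $(T-\Lambda)\one^Tx\le F(\xi,T)$.

Let $\hat y=P/(T+1)$, and obtain $y$ from $\hat y$ by Lemma~\ref{lem:trim}. Apply
Lemma~\ref{lem:lift} to the maximizer $\tau$ in each $\rho_i(\hat y)$. This gives
$u\in\Delta_2$ with $\hat y^TMu-\one^Tu\ge\sum_i\rho_i(\hat y)$. By
Lemma~\ref{lem:couple},
\[
(T-\Lambda)\,\E\,\one^Tx
\le(T+1)\,\E\big[\one^T\hat y+\one^Tu-\hat y^TMu\big]
\le(T+1)\,\E\,\one^Ty .
\]

\paragraph{Packing mode.}
Let $\Lambda=\ln(1+kr)$. Here $s=A^T\xi-T\one$. For each column $i$ with
$s_i>\Lambda$, lower $\xi$ on the support of that column until its load is at most
$T+\Lambda$. The non-zero entries of the column are at least $1/(rw_i)$, so the
mass removed is at most $rw_i(s_i-\Lambda)\le w_i\varphi(s_i)$. After scaling, we
have a feasible $y$ with $(T+\Lambda)\one^Ty\ge-F(\xi,T)$.

Top up $P$ until every row has coverage $T-1$, and divide by $T-1$ to get a
feasible $x$. Let $u_j=1/\|A_{j:}\|_\infty$ if $(AP)_j<T-1$, and $u_j=0$
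otherwise. Then $u\in\Delta_2$, and by Lemma~\ref{lem:couple},
\[
(T-1)\,\E\,\one^Tx=\E\big[\one^TP+(T-1)\one^Tu-u^TAP\big]
\le-\E F(\xi,T)\le(T+\Lambda)\,\E\,\one^Ty .
\]

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Take $T=\lceil4(\Lambda+1)/\eps\rceil$. In both modes, $x$ and $y$ are recovered
in time $O(N)$, and the non-negative gap $\one^Tx-\one^Ty$ has expectation at most
$\eps\opt$. With probability at least $1/2$, the gap is at most
$2\eps\opt\le2\eps\,\one^Tx$. We repeat until it is at most $2\eps\,\one^Tx$,
which gives an $O(\eps)$-pair. By Lemma~\ref{lem:time}, the expected time is
$O(N(\Lambda+1)/\eps)$. In packing mode with $r>1/\eps$, we first apply
Lemma~\ref{lem:ratio}. Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\section{A Solver for General Packing and Covering LPs}\label{sec:gen}

We now allow dense rows and dense columns together. We use one result as a black
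box.

\begin{theorem}[Koufogiannakis and Young~\cite{KY}]\label{thm:KY}
There is a randomized algorithm that, with high probability, computes an
$\eps$-pair in time $O(N+(m+n)\log N/\eps^2)$.
\end{theorem}

An $\eps$-pair can be checked in time $O(N)$, so restarting turns this into a
bound on the expected time of an algorithm that never fails.

\subsection{Splitting the Matrix}

Let $w_j=1/\|A_{j:}\|_\infty$. For each row $j$, append a column whose only
non-zero is $1/w_j$, in row $j$. It is dominated by an original column, so the two
LPs are equivalent, and $N$ at most doubles.

Fix an integer $k\ge1$. Repeatedly delete a row or column with at most $k$
remaining non-zeros, beginning with the appended columns, and say that it
\emph{owns} those non-zeros. This takes time $O(N)$. The rows and columns that
survive form the \emph{core}. Write
\[
A=R+C+K,
\]
where $R$ holds the entries owned by rows, $C$ those owned by columns, and $K$
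those of the core. Each row of $R$ and each column of $C$ has at most $k$
non-zeros. No column has non-zeros in both $C$ and $K$. The core has $O(N/k)$ rows
and columns, and it is empty if $A$ is $k$-degenerate.

\subsection{A Two-Sided Algorithm}

Algorithm~\ref{alg:gen} keeps a price $q_i$ for each column and a price $p_j$ for
each row. The column prices are updated by the rule of~\cite{BN}, but only along
row-owned entries. The row prices set a cap $c_j$ on each packing variable, which
keeps the load on column-owned entries under control. Demand $v_j$ that is left
unserved raises $p_j$, and is eventually served in the column pass.

\begin{algorithm}[t]
\caption{A two-sided solver for general matrices}\label{alg:gen}
\textbf{Input}: $A=R+C+K$, $k$, $\eps$.\quad\textbf{Output}: $X,Y$.
\begin{algorithmic}[1]
\State $\beta\gets\eps/k$,\quad $\Lambda\gets\ln(k/\eps^2)$,\quad
$S\gets\lceil\Lambda/\eps^2\rceil$,\quad $p,q,X,Y\gets0$
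\For{$S$ rounds}
\State $c\gets p+\beta w$,\quad $q^0\gets q$,\quad $x,y,v\gets0$
\For{each row $j$ outside the core, in turn} \Comment{row pass}
\If{$(Aq)_j<1$}
\State $y_j\gets c_j$,\quad $v_j\gets1-(Aq)_j$
\State $q_i\gets q_i+\eps y_j(R_{ji}q_i+\beta)$ for all $i$ with $R_{ji}>0$
\label{ln:raise}
\EndIf
\EndFor
\State Choose $x$, and $y_j,v_j$ for the core rows, to satisfy~\eqref{eq:core}.
\label{ln:core}
\State $X\gets X+\eps(q+x)$,\quad $Y\gets Y+\eps y$,\quad $\ell\gets(C+K)^Ty$
\label{ln:buy}
\State $q_i\gets q_i-\eps(1+\eps-\ell_i)q_i^0$ and $p_j\gets p_j+\eps c_jv_j$,
for all $i$ and $j$ \label{ln:decay}
\For{each column $i$, in turn} \Comment{column pass}
\If{$(C^Tp)_i>1$}
\State Find $\alpha>0$ with $\sum_jC_{ji}p_j\min\{\alpha C_{ji},1\}=4\eps$.
\State $X_i\gets X_i+\alpha$, and $p_j\gets p_j/(1+\alpha C_{ji})$ for all $j$ with
$C_{ji}>0$ \label{ln:col}
\EndIf
\EndFor
\EndFor
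\end{algorithmic}
\end{algorithm}

In line~\ref{ln:core}, let $b_j=\max\{1-(Aq)_j,0\}$. With $b,c,v,y$ and $K$
restricted to the core rows with $b_j>0$, we require $x,v,y\ge0$ and
\begin{equation}\label{eq:core}
\begin{gathered}
Kx+v\ge b,\qquad v\le b,\qquad K^Ty\le\one,\qquad y\le c,\\
\one^Tx+c^Tv\le(1+\eps)\,b^Ty .
\end{gathered}
\end{equation}
The other core rows keep $y_j=v_j=0$. To meet these conditions, take the matrix
with entries $K_{ji}/b_j$, and add for each row a column with the single entry
$1/(b_jc_j)$. Compute an $\eps$-pair for it by Theorem~\ref{thm:KY}. Read its
covering variables as $x_i$ and $c_jv_j$, and its packing variables as $b_jy_j$.
Finally, replace $v_j$ by $\min\{v_j,b_j\}$.

\begin{theorem}\label{thm:gen}
For every $A$, an $\eps$-pair can be computed in expected time
$O(N\log\log N/\eps^2)$. If $A$ is $k$-degenerate, an $\eps$-pair can be computed
deterministically in time $O(N\log(k/\eps)/\eps^2)$.
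\end{theorem}

We begin with the invariants of the algorithm. Note that $0\le v\le\one$ and
$0\le y\le c$ in every round.

\begin{lemma}\label{lem:inv}
At the start and end of each round, $C^Tp\le\one$, $0\le p\le w$ and $q\ge0$.
Within a round, $c\le(1+\eps)w$ and $\ell\le(1+\eps)\one$. Line~\ref{ln:decay}
multiplies each $q_i$ by a factor in $[1-2\eps,1]$, and each execution of
line~\ref{ln:col} decreases $\one^Tp$ by at least $(1-4\eps)\alpha$.
\end{lemma}
\begin{proof}
Suppose that $C^Tp\le\one$ and $p,q\ge0$ at the start of a round. The appended
columns give $p\le w$, so $c\le(1+\eps)w$. Each column of $C$ has at most $k$
non-zeros and $C_{ji}w_j\le1$, so $C^Tc\le(1+\eps)\one$. Together with
$K^Ty\le\one$, this bounds $\ell$. The row pass only raises $q$, so $q^0\le q$
before line~\ref{ln:decay}, and the claim about that line follows.

After line~\ref{ln:decay} we have $C^Tp\le(1+2\eps)\one$, and the column pass only
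lowers $p$. If $(C^Tp)_i>1$, then $\alpha$ exists by continuity. Since
\[
\tfrac12\min\{t,1\}\le\frac t{1+t}\le\min\{t,1\}\qquad(t\ge0),
\]
line~\ref{ln:col} lowers $(C^Tp)_i$ by an amount between $2\eps$ and $4\eps$. Its
new value therefore lies in $[1-4\eps,1]$, which restores the invariant. The
decrease of $\one^Tp$ is exactly $\alpha$ times this new value.
\end{proof}

\subsection{The Covering Solution}

\begin{lemma}\label{lem:cover}
The output satisfies $AX\ge(1-2\eps)\eps S\,\one$.
\end{lemma}
\begin{proof}
In each round, line~\ref{ln:buy} gives row $j$ coverage at least $\eps(1-v_j)$.
Now follow $\ln(p_j+\beta w_j)$. Line~\ref{ln:decay} raises it by
$\ln(1+\eps v_j)\ge\eps v_j/(1+\eps)$. Line~\ref{ln:col} lowers it by at most
$\alpha C_{ji}$, and gives row $j$ at least that much coverage. Since $p\le w$ at
the end, its net increase is at most $\ln(1+1/\beta)\le\Lambda$. Hence
$(AX)_j\ge\eps S/(1+\eps)-\Lambda$. The lemma follows from $\Lambda\le\eps^2S$.
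\end{proof}

\begin{lemma}\label{lem:cost}
At termination, $(1-4\eps)\one^TX\le(1+\eps)\one^TY$ and
$\one^Tq\le2\cdot\one^TY$.
\end{lemma}
\begin{proof}
Fix a round, and let $q^{(j)}\ge q^0$ be the vector $q$ at the moment when $y_j$
is chosen. Lines~\ref{ln:raise} and~\ref{ln:decay} together increase
$\one^Tp+\one^Tq$ by at most
\begin{multline*}
\eps\sum_j\Big[y_j\big((Rq^{(j)})_j+k\beta+((C+K)q^0)_j\big)+c_jv_j\Big]
-\eps\one^Tq^0\\
\le\eps\sum_j\Big[y_j(Aq^{(j)})_j+c_jv_j\Big]
+\eps^2\sum_{j\notin\text{core}}y_j-\eps\one^Tq^0,
\end{multline*}
where the term $k\beta=\eps$ is present only for rows outside the core. For such a
row, the last bracket equals $y_j$. By~\eqref{eq:core}, the brackets of the core
rows sum to
\[
\sum_{j\in\text{core}}\big(y_j(1-b_j)+c_jv_j\big)
\le(1+\eps)\sum_{j\in\text{core}}y_j-\one^Tx .
\]
So the increase is at most $(1+\eps)\eps\one^Ty-\eps\one^T(q^0+x)$. Sum over the
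rounds, account for the column passes by Lemma~\ref{lem:inv}, and use $p\ge0$.
With $q$ denoting the final prices, we get
\[
\one^Tq+\eps\sum_{\text{rounds}}\one^T(q^0+x)+(1-4\eps)\sum\alpha
\le(1+\eps)\one^TY .
\]
This proves the second claim. By Lemma~\ref{lem:inv}, the vector $q$ bought in
line~\ref{ln:buy} is at most $1/(1-2\eps)$ times the next round's $q^0$, or, in
the last round, $1/(1-2\eps)$ times the final $q$. So the left side is at least
$(1-4\eps)\one^TX$.
\end{proof}

\subsection{The Packing Solution}

The usual analysis of the update in line~\ref{ln:raise} loses a logarithm of the
ratio $r_i$ in the packing constraints~\cite{BN}. In online covering, Gupta and
Nagarajan~\cite{GN} avoid this loss by decreasing dual variables. Here we show
that the single price $q_i$ controls all truncations of column $i$ at once, and
then we trim.

\begin{lemma}\label{lem:packing}
Let $B=(1+8\eps)\eps S$. Then $\sum_i\rho_i(Y/B)\le4\eps\,\one^TY/B$.
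\end{lemma}
\begin{proof}
Fix a column $i$ and a scale $\tau>0$, and follow $\psi=\ln(q_i+\beta\tau)$. We
have
\[
R_{ji}q_i+\beta\ge\min\{R_{ji},1/\tau\}\,(q_i+\beta\tau),
\qquad \eps y_jR_{ji}\le2\eps .
\]
So line~\ref{ln:raise} raises $\psi$ by at least
$\eps y_j\min\{R_{ji},1/\tau\}/(1+2\eps)$. Since $q^0_i\le q_i$,
line~\ref{ln:decay} multiplies $q_i+\beta\tau$ by at least
$1-\eps(1+\eps-\ell_i)$. It therefore lowers $\psi$ by at most
$\eps(1+\eps-\ell_i)/(1-2\eps)$. In terms of the final price $q_i$, the net
increase of $\psi$ is
\[
\ln\Big(1+\frac{q_i}{\beta\tau}\Big)
\le\ln\frac{1+\eps q_i/\tau}{\eps\beta}\le\Lambda+\frac{\eps q_i}{\tau}.
\]
Over all rounds, the values $\eps\ell_i$ sum to $((C+K)^TY)_i$. Combining these
facts,
\[
\frac1{1+2\eps}\sum_jY_j\min\{A_{ji},1/\tau\}
\le\frac{1+\eps}{1-2\eps}\,\eps S+\Lambda+\frac{\eps q_i}\tau .
\]
Multiply by $(1+2\eps)\tau$, and use $\Lambda\le\eps^2S$ and $\eps\le1/10$. This
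gives
\[
\sum_jY_j\min\{\tau A_{ji},1\}\le B\tau+2\eps q_i .
\]
As $\tau$ was arbitrary, $\rho_i(Y/B)\le2\eps q_i/B$. Summing over $i$ and using
Lemma~\ref{lem:cost} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Lemma~\ref{lem:cover}, the vector $X/((1-2\eps)\eps S)$ is feasible
for~\eqref{eq:cov}. By Lemmas~\ref{lem:trim} and~\ref{lem:packing}, trimming $Y/B$
gives a feasible solution of~\eqref{eq:pack} with value at least
$(1-4\eps)\one^TY/B$. By Lemma~\ref{lem:cost}, they form an $O(\eps)$-pair, and we
rescale $\eps$ by a constant.

We sort the columns of $C$ once, in time $O(N\log(2k))$. Then each $\alpha$ is
found in one scan of its column, and a round takes time $O(N)$ apart from
line~\ref{ln:core}. If $A$ is $k$-degenerate, that line is empty, and the total
time is $O(NS)=O(N\log(k/\eps)/\eps^2)$.

For a general matrix, take $k=\lceil\eps^{-2}\log(2N)\rceil$. The core has $O(N/k)$
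rows and columns, so line~\ref{ln:core} takes expected time $O(N)$ by
Theorem~\ref{thm:KY}. If $1/\eps\le\log N$, the total is
$O(NS)=O(N\log\log N/\eps^2)$. If $1/\eps>\log N$, we use
Theorem~\ref{thm:acc} instead, which takes time $O(N\log N/\eps)=O(N/\eps^2)$.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that the copies $b=(b_0,\dots,b_{k-1})$ of the column have fewer than
$\binom k2$ non-zeros in total. Then there are at most $k^2/2$ copies.

Fix $0\le s<t<k$. Build an LP from $\lambda^{t-s}$ columns, each with the values
$1,\lambda,\dots,\lambda^{k-1}$. The entries $\lambda^s$ share one row, and every
other entry has a private row. For each private row whose entry is not
$\lambda^t$, add a column with a single entry in that row. Make these entries so
large that all such rows can be covered at total cost $\lambda^{-s}/5$. Buying
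$\lambda^{-t}$ of each original column covers the other rows, so
$\opt\le\frac65\lambda^{-s}$.

The reduced LP thus has a solution of cost at most $\frac32\lambda^{-s}$. Let
$\mu_b$ be $\lambda^s$ times the total amount that it buys of copy $b$, over all
original columns. The cost, the shared row, the sum of the rows with entry
$\lambda^t$, and the upper bounds give, in this order,
\[
\sum_b\mu_b\le\frac32,\qquad
\sum_b\mu_b\frac{b_s}{\lambda^s}\ge1,\qquad
\sum_b\mu_b\frac{b_t}{\lambda^t}\ge1,\qquad
\mu_b\le\frac{D\lambda^t}{\|b\|_\infty}.
\]
Call $b$ good if $b_s/\lambda^s+b_t/\lambda^t\ge7/6$. Both fractions are at most
$1$, so $2\le\frac76\cdot\frac32+\frac56\sum_{b\text{ good}}\mu_b$. The good copies
therefore have total weight at least $3/10$, and one of them has
$\mu_b\ge3/(5k^2)$. This copy satisfies
\[
b_s>0,\qquad\lambda^t/6\le\|b\|_\infty\le2Dk^2\lambda^t .
\]
Since $\lambda>12Dk^2$, these intervals are disjoint for different $t$. So the
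$\binom k2$ pairs $(s,t)$ yield distinct non-zeros, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $\kappa=k/\eps$. For each integer $l$, put
\[
A'_{j,(i,l)}=\begin{cases}
\min\{A_{ji},\kappa^{-l}\}&\text{if }\kappa^{-l-2}<A_{ji}\le\kappa^{-l+1},\\
0&\text{otherwise},
\end{cases}
\]
and keep the non-zero columns. Each non-zero of $A$ appears in three of them, and
they can be assembled by hashing the pairs $(i,l)$. The non-zeros of column
$(i,l)$ lie in $(\kappa^{-l-2},\kappa^{-l}]$, so $r\le\kappa^2$.

Let $(x',y')$ be an $\eps$-pair for $A'$. Then $x_i=\sum_lx'_{(i,l)}$ is feasible
for $A$ and has the same cost. If $\kappa^l\le\tau<\kappa^{l+1}$ and $A_{ji}>0$,
then
\[
\min\{\tau A_{ji},1\}\le\frac1\kappa+\tau A'_{j,(i,l)}
+\sum_{l'<l}\kappa^{l'}A'_{j,(i,l')}.
\]
Indeed, the first term suffices if $A_{ji}\le\kappa^{-l-2}$, and the second
suffices if $\kappa^{-l-2}<A_{ji}\le\kappa^{-l+1}$. Otherwise
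$\kappa^{-l'}<A_{ji}\le\kappa^{-l'+1}$ for some $l'<l$, and that summand equals
$1$. Multiplying by $y'_j$, summing, and using $A'^Ty'\le\one$, we get
\[
\sum_jy'_j\min\{\tau A_{ji},1\}
\le\frac1\kappa\sum_{j:A_{ji}>0}y'_j+\frac{\kappa}{\kappa-1}\,\tau .
\]
So $y=(1-1/\kappa)y'$ satisfies $\rho_i(y)\le\kappa^{-1}\sum_{j:A_{ji}>0}y_j$. Each
row has at most $k$ non-zeros, and hence $\sum_i\rho_i(y)\le\eps\one^Ty$.
Lemma~\ref{lem:trim} now gives a feasible packing solution of value at least
$(1-\eps)^2\one^Ty'$.
\end{proof}

\end{document}
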